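# THE BIAS OF POISSONIZED DETERMINANTAL AVERAGING FOR EVERY NUMBER OF WORKERS: A DIMENSION-FREE LAW AND A SHARP BATCH-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poissonized Determinantal Averaging (PDA) uses determinant weights to merge the natural policy gradient (NPG) directions of $N$ workers, each holding $B$ samples on average. Its bias is known to be $c/(NB)+\mathcal O_N(B^{-2})$, which agrees to first order with pooling all samples. That expansion is asymptotic, its constant depends on the number of parameters $d$, and its known extension to all $N$ assumes $8d$ moments of the score.

We determine the bias at finite $B$, for all $N$ at once, with eight moments and absolute constants. The leading term is $Yc/B$, where $Y$ is the expected sum of squared weights, and $Y$ follows the participation ratio of the random energy model. For light-tailed scores, this holds once $B$ exceeds the effective dimension $d_\lambda$ by a logarithmic factor. When $c$ is nondegenerate and $N\ge2$, PDA then matches the pooled bias if and only if $B\gg d_\lambda^2$. For $B\ll d_\lambda^2$ we find three phases in $N$, and we show that no convex weighting of the local directions improves on PDA in the worst case. For a fixed population, a fourth score moment is the sharp requirement for matching uniformly in $N$.

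## 1 INTRODUCTION

Natural policy gradients (Kakade, 2001) multiply the policy gradient by the inverse of a damped Fisher matrix. When both are estimated from a batch, the resulting direction is biased. The bias matters in data-parallel training because it survives a plain average over workers.

Zhang et al. (2026) address this with Poissonized Determinantal Averaging (PDA), which builds on Dereziński & Mahoney (2019). Their main result, Theorem 5.4, states that for fixed $N$ and $B\to\infty$,

$$\mathrm{Bias}(\hat p_{\mathrm{PDA},N})=\frac{c}{NB}+\mathcal O_N(B^{-2}).\tag{1}$$

Here $c/(NB)$ is also the leading bias of the estimator that pools all samples. The theorem assumes eight moments of the score. Their Appendix E obtains a remainder $\mathcal O(1/(NB^2))$ uniformly in $N$, assuming $8d$ moments.

PDA is intended for $B\ll d$, where an unspecified constant depending on $d$ leaves (1) uninformative. Zhang et al. list finite-batch guarantees as open and do not identify the batch size at which (1) becomes accurate. They also report that, in their experiments, the leading term predicts the bias of one worker well but explains only part of PDA's bias at larger $N$.

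We resolve these questions through an exact formula for the bias, in which the normalized weights $w_i$ appear squared. The formula shows that the factor $1/N$ in (1) is the limiting value of $\mathbb E\sum_i w_i^2$. Two batch-size scales result. The coefficient $c$ becomes accurate at about the effective dimension, whereas the factor $1/N$ becomes accurate only at its square.

The paper makes the following contributions:

- We prove a nonasymptotic, dimension-free bias law for all $N$ (Theorem 5.2). It implies (1) and its uniform version, with eight moments in place of $8d$ (Corollary 5.3).
- We give a necessary and sufficient batch size for matching the pooled bias, and we determine the bias below that size (Corollary 5.4).
- We reduce the moment requirement for uniform leading-order matching to four score moments, and show that no lower order suffices (Proposition 5.5).
- We show that, below the threshold, the fraction of bias removed by PDA is worst-case optimal among all convex weightings, including its constant (Theorem 6.1).

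## 2 RELATED WORK

**Determinantal averaging.** Dereziński & Mahoney (2019, Theorem 2) prove a high-probability error bound for determinant-weighted inverse Hessians. It requires a batch of order $d$ times the maximal leverage, up to logarithms. This sufficient condition involves the ambient dimension, and the bound does not identify the bias. Dereziński et al. (2020) establish determinant identities for Poisson designs. The closest work is Zhang et al. (2026), from which we take the estimator, the coefficient $c$, and the use of the Mecke formula. They apply that formula to unnormalized weights and expand the resulting ratio. We apply it to the normalized weights directly.

**Inversion bias.** Other methods reduce bias by changing the local estimator. Examples include special sketches (Dereziński et al., 2021), randomized multilevel corrections (Kahalé, 2024), and bootstrap or extrapolation (Liu & Schäfer, 2026). Those results concern different estimators, and our lower bound does not apply to them.

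**Weight degeneracy and the random energy model.** Normalized importance weights are known to collapse unless their number is exponentially large (Bengtsson et al., 2008; Chatterjee & Diaconis, 2018). Lognormal weights form the random energy model (REM) of Derrida (1981), whose low-temperature weight statistics go back to Derrida & Toulouse (1985). Palassini & Ritort (2011) use the REM to describe the bias of the Jarzynski estimator.

We claim no novelty for facts about the REM itself. Our contribution is the reduction of PDA's vector-valued bias to that model, with errors uniform in $N$ and $d$. The comparison argument adapts Lindeberg's method, used for spin glasses by Chatterjee (2005), and the martingale viewpoint of Comets & Neveu (1995).

## 3 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes a positive absolute constant that may change between occurrences. Integrals without a stated measure are taken with respect to $\nu$, the state–action law of a fixed policy.

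**Natural Policy Gradients.** Let $h(x)\in\mathbb R^d$ be the score and $y(x)$ the advantage. We always assume $0<\int\|h\|^2<\infty$ and $\int\|h\||y|<\infty$. For a damping parameter $\lambda>0$, put

$$F=\int hh^\top,\qquad g=\int hy,\qquad G=(F+\lambda I)^{-1},\qquad p=Gg.$$

The bias of an estimator $\hat p$ is $\mathbb E\hat p-p$. We measure it in the damped Fisher norm $\|v\|_*=\|G^{-1/2}v\|$, which is at least $\sqrt\lambda\|v\|$.

**Estimators.** Independently for $i=1,\dots,N$, worker $i$ draws $K_i\sim\mathrm{Poisson}(B)$ independent samples $X_{ik}$ from $\nu$. It forms

$$\hat F_i=\frac1B\sum_{k\le K_i}(hh^\top)(X_{ik}),\qquad \hat g_i=\frac1B\sum_{k\le K_i}(hy)(X_{ik}),\qquad \hat p_i=(\hat F_i+\lambda I)^{-1}\hat g_i.$$

PDA returns

$$\hat p_{\mathrm{PDA},N}=\sum_iw_i\hat p_i,\qquad w_i=\frac{\det(\hat F_i+\lambda I)}{\sum_j\det(\hat F_j+\lambda I)}.$$

The pooled estimator $\hat p_{\mathrm{pool}}$ has the law of $\hat p_1$ with $B$ replaced by $NB$.

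**Population quantities.** The leverage, the residual and the leading bias coefficient are

$$\ell=h^\top Gh,\qquad r=y-h^\top p,\qquad c=-\int\ell r\,Gh.$$

This is the $c$ of (1). We also use

$$d_\lambda=\int\ell=\operatorname{tr}(FG),\qquad \kappa=1+\frac{\|F\|}{\lambda},\qquad \sigma^2=\frac1B\int\ell^2,\qquad \rho^2=\int\ell^2r^2.$$

Cauchy–Schwarz gives $\|c\|_*\le\rho$ and $\sigma^2\ge d_\lambda^2/B$.

## 4 AN EXACT BIAS IDENTITY

Let $\tau_i(x)=B^{-1}h(x)^\top(\hat F_i+\lambda I)^{-1}h(x)$. This is the relative increase in worker $i$'s determinant when $x$ is added to its batch.

**Proposition 4.1 (Exact bias of PDA).** *For all $N\ge1$ and $B>0$,*

$$\mathrm{Bias}(\hat p_{\mathrm{PDA},N})=-\sum_{i=1}^N\mathbb E\int\frac{w_i^2\,\tau_i}{1+w_i\tau_i}\,(\hat F_i+\lambda I)^{-1}h\,r.\tag{2}$$

Appendix A contains the proof. The identity suggests that the bias is close to $Yc/B$, where

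$$Y:=\mathbb E\sum_{i=1}^Nw_i^2\in[1/N,1].$$

The difficulty is that the factor $w_i^2$ can concentrate the expectation on exponentially rare batches, which ordinary concentration bounds do not control. We use two properties of $w_i^2$. Adding a sample never decreases it, and increases it by a factor of at most $(1+\tau_i)^2$. These properties keep the local inverse accurate after the reweighting.

## 5 THEORETICAL ANALYSIS AT FINITE BATCH SIZE

We first state the condition under which the coefficient $c$ is accurate.

**Assumption 5.1.** We have $\rho<\infty$, and $\mu\ge1$ is a number such that

$$\int\ell^3hh^\top\preceq\mu^3(F+\lambda I),\qquad \int\ell^3\le\mu\int\ell^2,\qquad B\ge128\,\mu\log(2\kappa\mu).\tag{3}$$

The hypothesis behind (1) is $\int(\|h\|^8+\|h\|^4y^4)<\infty$. It implies that $\rho$ is finite and that some finite $\mu$ satisfies the first two inequalities. Assumption 5.1 then holds for all large $B$.

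In two common cases, $\mu$ can be given explicitly:

- If $\ell$ is bounded, one may take $\mu=\max(1,\sup\ell)$.
- If $\|u^\top h\|_{L^8}\le\gamma\|u^\top h\|_{L^2}$ for all $u$, then $\|\ell\|_{L^4}\le\gamma^2d_\lambda$. Hölder's inequality allows $\mu=\max(1,\gamma^6d_\lambda)$, and $\sigma^2$ is of order $d_\lambda^2/B$. We call such scores light-tailed.

To describe $Y$, let $\xi_1,\dots,\xi_N$ be independent standard Gaussians. The REM participation ratio is

$$Q_N(\sigma)=\mathbb E\,\frac{\sum_ie^{2\sigma\xi_i}}{\big(\sum_ie^{\sigma\xi_i}\big)^2}.$$

**Theorem 5.2 (Dimension-free bias law).** *Under Assumption 5.1, for every $N\ge1$,*

$$\Big\|\mathrm{Bias}(\hat p_{\mathrm{PDA},N})-\frac YB\,c\Big\|_*\le C\,\frac YB\cdot\frac{\mu}{B}\,\rho.\tag{4}$$

*Moreover,*

$$\Big|\log\frac{Y}{Q_N(\sigma)}\Big|\le C\,\frac\mu B\,\sigma^2\tag{5}$$

*and*

$$|Y-Q_N(\sigma)|\le C\sqrt{\mu/B}.\tag{6}$$

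The proof occupies Appendices B to D. There is no restriction on $\sigma$, and the remainder in (4) scales with $Y$ however small $Y$ is. The first consequence strengthens (1).

**Corollary 5.3 (Explicit matching, uniformly in $N$).** *Suppose Assumption 5.1 holds and $\sigma\le1$. Then, for every $N\ge1$,*

$$\Big\|\mathrm{Bias}(\hat p_{\mathrm{PDA},N})-\frac c{NB}\Big\|_*+\big\|\mathbb E\hat p_{\mathrm{PDA},N}-\mathbb E\hat p_{\mathrm{pool}}\big\|_*\le\frac{C\mu^2\rho}{NB^2}.\tag{7}$$

*More precisely,*

$$\Big\|\mathbb E\hat p_{\mathrm{PDA},N}-\mathbb E\hat p_{\mathrm{pool}}-(NY-1)\frac c{NB}\Big\|_*\le\frac{C\mu\rho}{NB^2}.\tag{8}$$

*If $N\ge2$ and $\mu/B$ is below an absolute constant, then $\sigma^2/C\le NY-1\le C\sigma^2$.*

We next let the population, $d$, $\lambda$, $B$ and $N$ vary together. Call such a sequence *regular* if Assumption 5.1 holds along it, $c\ne0$, and $\mu\rho/(B\|c\|_*)\to0$. Regularity implies $\mu/B\to0$. By (4) with $N=1$, it also makes $c/B$ the leading bias of one worker.

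**Corollary 5.4 (Sharp threshold and phases).** *Along a regular sequence,*

$$\frac{\|\mathrm{Bias}(\hat p_{\mathrm{PDA},N})\|_*}{\|\mathrm{Bias}(\hat p_1)\|_*}=(1+o(1))\,Y.$$

*(a) Let $N\ge2$. Then $\|\mathbb E\hat p_{\mathrm{PDA},N}-\mathbb E\hat p_{\mathrm{pool}}\|_*=o(\|\mathrm{Bias}(\hat p_{\mathrm{pool}})\|_*)$ if and only if $\sigma\to0$.*

*(b) If $\sigma$ stays bounded, then $Y=(1+o(1))Q_N(\sigma)$.*

*(c) If $\sigma\to\infty$ and $(\log N)/\sigma^2\to\alpha\in[0,\infty]$, then*

$$Y=\begin{cases}1-\sqrt{2\alpha}+o(1),&0\le\alpha\le\frac12,\\[2pt] \exp\big(-\tfrac12(\alpha-\tfrac12)^2\sigma^2+o(\sigma^2)\big),&\frac12<\alpha\le\frac32,\\[2pt] N^{-1}\exp\big(\sigma^2+o(\sigma^2)\big),&\alpha>\frac32.\end{cases}\tag{9}$$

Both corollaries are proved in Appendix E. For light-tailed scores, the threshold in (a) is $B\gg d_\lambda^2$. When $B\ll d_\lambda^2$, PDA with a fixed number of workers removes a vanishing fraction of the local bias. Halving the bias takes $N=e^{(1/8+o(1))\sigma^2}$ workers.

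For a fixed population, the moment assumption can be weakened further.

**Proposition 5.5 (Sharp moment order).** *Suppose $\int(\|h\|^4+\|h\|^3|y|)<\infty$ and $\kappa\sigma\le1$. Then, for every $N\ge1$,*

$$\Big\|\mathrm{Bias}(\hat p_{\mathrm{PDA},N})-\frac c{NB}\Big\|_*\le\frac{C\kappa^4}{NB}\int\ell^{3/2}|r|\Big(\sigma^2+\min\Big\{1,\frac\ell B\Big\}\Big).\tag{10}$$

*As $B\to\infty$, the right side is $o(1/(NB))$ uniformly in $N$. It is $\mathcal O(1/(NB^2))$ if also $\int\|h\|^5|r|<\infty$.*

*Conversely, there is a population with bounded $y$, finite $c$, and $\int\|h\|^q<\infty$ for all $0<q<4$, such that $N\|\mathrm{Bias}(\hat p_{\mathrm{PDA},N})\|_*\to\infty$ as $N\to\infty$, for every $B$.*

The proof is in Appendix F.

## 6 OPTIMALITY AMONG CONVEX WEIGHTINGS

One might hope to avoid the first phase of (9) by choosing better weights. The following instance shows that convex weights cannot do so.

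**A hypercube policy.** Take one state, actions $a\in\{\pm1\}^d$ with $d\ge2$, and reward $a_1$. Use the policy $\pi_\theta(a)\propto e^{\theta^\top a}$ at $\theta=0$, with $\lambda=1$. Then $h$ is uniform on $\{\pm1\}^d$ and $y=h_1$. Direct computation gives

$$p=\frac{e_1}2,\qquad \ell=\mu=\frac d2,\qquad \kappa=2,\qquad c=-\frac\mu4e_1,\qquad \rho=\frac\mu2,\qquad \sigma=\frac{\mu}{\sqrt B}.$$

Any sequence of these instances with $d\to\infty$ and $B\ge64d\log(2d)$ is regular.

For large $d$, $B\ge d^2$ and $N\ge2$, Corollary 5.3 shows that the gap to the pooled estimator has exact order $d^3/(NB^2)$. The bound (7) is therefore sharp up to a constant.

**Theorem 6.1 (No convex weighting improves on PDA).** *In the hypercube instance, let $d\to\infty$ with $64d\log(2d)\le B=o(d^2)$ and $(\log N)/\sigma^2\to\alpha\in[0,\frac12)$. Let $q_1,\dots,q_N\ge0$ be random weights summing to one. They may depend on all samples and on the population. Then*

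$$\Big\|\mathbb E\sum_iq_i\hat p_i-p\Big\|_*\ge\big(1-\sqrt{2\alpha}-o(1)\big)\frac{\|c\|_*}{B}.$$

Appendix G gives the proof. By Corollary 5.4(c), PDA attains this fraction on every regular sequence with $\sigma\to\infty$ and the same $\alpha$.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** We assume independent samples and exact local solves, and we study bias only. Theorem 5.2 does not cover batches below the effective dimension, although (2) holds there. The constants are not optimized. The two batch-size scales are consistent with the discrepancy reported by Zhang et al. (2026), but we have not tested this explanation on their data. Theorem 6.1 does not restrict signed weights, modified local estimators, or further communication rounds.

**Conclusion.** Once $B$ moderately exceeds the effective dimension, PDA has the leading bias of a pooled batch of size $B/Y$. The effective worker count $1/Y$ is governed by $N$ and the single parameter $\sigma^2=B^{-1}\int\ell^2$. For $N\ge2$, it is asymptotic to $N$ exactly when $\sigma\to0$. For large $\sigma$, removing a fixed fraction of the bias requires exponentially many workers, and in the worst case the same is true of every convex weighting.

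## A WHITENING AND THE EXACT IDENTITY

### A.1 Notation used in the proofs

Put $z=G^{1/2}h$. Then $\|z\|^2=\ell$ and

$$\Sigma:=\int zz^\top=I-\lambda G\preceq(1-\kappa^{-1})I.$$

Give each sample an independent uniform arrival time in $[0,1]$. The samples of worker $i$ that have arrived by time $t$ form a Poisson process $\eta_i(t)$ of intensity $tB\nu$. Define

$$\Delta_i(t)=\frac1B\sum_{x\in\eta_i(t)}z(x)z(x)^\top-t\Sigma.$$

Suppressing $t$, set

$$A_i=I+\Delta_i,\qquad R_i=A_i^{-1},\qquad U_i=R_i-I,\qquad M_i=\det A_i,\qquad \tau_i=\frac{z^\top R_iz}B.$$

Since $A_i\succeq\kappa^{-1}I$, the quantity $\bar R_i:=\max(1,\|R_i\|)$ is at most $\kappa$. Also $\tau_i\le\bar R_i\ell/B$.

Unless a time is specified, $t=1$. In that case $A_i=G^{1/2}(\hat F_i+\lambda I)G^{1/2}$, $w_i=M_i/\sum_jM_j$, and $\tau_i$ agrees with Section 4. We drop the index when one worker is considered.

A superscript $x$ means that the sample $x$ has been added to that worker's batch. The determinant lemma and the Sherman–Morrison formula give

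$$M^x=(1+\tau)M,\qquad R^xz=\frac{Rz}{1+\tau},\qquad w^x=\frac{w(1+\tau)}{1+w\tau},\tag{11}$$

where $z$ and $\tau$ are evaluated at $x$.

We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1) in the form

$$\mathbb E\Big[\Phi\cdot\Big(\frac1B\sum_{x\in\eta(t)}f(x)-t\int f\Big)\Big]=t\int\mathbb E[\Phi^x-\Phi]\,f(x)\,\nu(dx).\tag{12}$$

It holds whenever $\int\mathbb E(|\Phi^x|+|\Phi|)|f|<\infty$, and it applies entrywise to vectors and matrices.

### A.2 Proof of Proposition 4.1

Since $\int hr=\lambda p$, we have

$$G^{-1/2}(\hat p_i-p)=R_i\Big(\frac1B\sum_{x\in\eta_i}z(x)r(x)-\int zr\Big).$$

Apply (12) with the bounded matrix $\Phi=w_iR_i$ and the integrable vector $f=zr$. By (11),

$$(\Phi^x-\Phi)z=\frac{w_iR_iz}{1+w_i\tau_i}-w_iR_iz=-\frac{w_i^2\tau_i}{1+w_i\tau_i}R_iz.$$

Sum over $i$ and use $G^{1/2}R_iz=(\hat F_i+\lambda I)^{-1}h$. ∎

## B THE LOCAL INVERSE UNDER A REWEIGHTED LAW

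Call a bounded function $\omega:(0,\infty)\to(0,\infty)$ *admissible* if

$$\omega(m)\le\omega(sm)\le s^2\omega(m)\qquad\text{for all }m>0,\ s\ge1.$$

Fix one worker and a time $t\in[0,1]$. Write $\omega=\omega(M)$ and $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\omega\,\cdot\,]/\mathbb E\omega$. By (11),

$$1\le\omega^x/\omega\le(1+\tau)^2.$$

Given the other workers, both $w_1$ and $w_1^2$ are admissible functions of $M_1$. The bounds below can be multiplied by the conditional mean of $\omega$ and then averaged over the other workers. They therefore also hold when the joint law is reweighted by $w_1$ or by $w_1^2$.

**Lemma B.1 (First two moments).** *Suppose $\int\ell^2<\infty$. For a measurable set $S$, define $\Delta_S$ like $\Delta$, with $z\mathbf 1_S$ in place of $z$. Put*

$$J_S=t\int_Szz^\top\Big(\frac{\omega^x}\omega-1\Big),\qquad H_S=\frac tB\int_S\ell\,zz^\top\frac{\omega^x}{\omega}.$$

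*Then $\|\tilde{\mathbb E}\Delta_S\|\le\tilde{\mathbb E}\|J_S\|$ and $\|\tilde{\mathbb E}\Delta_S^2\|\le2\tilde{\mathbb E}\|H_S\|+\tilde{\mathbb E}\|J_S\|^2$.*

*Proof.* Formula (12) with $\Phi=\omega$ gives $\tilde{\mathbb E}\Delta_S=\tilde{\mathbb E}J_S$.

For a unit vector $u$, apply (12) to the inner product of $\Phi=\omega\Delta_Su$ with $f=\mathbf 1_Szz^\top u$. For $x\in S$ we have $\Delta_S^x=\Delta_S+zz^\top/B$. Hence

$$\tilde{\mathbb E}\|\Delta_Su\|^2=\tilde{\mathbb E}[u^\top H_Su]+\tilde{\mathbb E}\langle J_Su,\Delta_Su\rangle.$$

The last term is at most $\frac12\tilde{\mathbb E}\|J_S\|^2+\frac12\tilde{\mathbb E}\|\Delta_Su\|^2$. The left side is finite, so we may rearrange. ∎

From now on, $\varepsilon=\mu/B$. Under Assumption 5.1 we have $\varepsilon<1/80$, and Hölder's inequality gives

$$\int\ell^kzz^\top\preceq\mu^kI\quad(k=0,1,2,3),\qquad \int\ell^2\le\mu^2,\qquad \frac1{B^2}\int\ell^3\le\varepsilon\sigma^2.\tag{13}$$

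**Lemma B.2 (Stability of the inverse).** *Under Assumption 5.1, for every admissible $\omega$ and every $t\in[0,1]$,*

$$\tilde{\mathbb E}\bar R^4\le17,\qquad \|\tilde{\mathbb E}U\|+\|\tilde{\mathbb E}U^2\|\le C\varepsilon.\tag{14}$$

*If $f\in C^1(0,\infty)$ satisfies $|f(m)|\le\omega(m)$ and $|mf'(m)|\le3\omega(m)$, then also*

$$\|\mathbb E[f(M)U]\|\le C\varepsilon\,\mathbb E\omega.\tag{15}$$

*Proof. Step 1: a large inverse is unlikely.* Let $\mathcal E=\{\|R\|>2\}=\{\lambda_{\max}(-\Delta)>1/2\}$.

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Suppose $X_k$ are independent centered symmetric matrices with $\lambda_{\max}(X_k)\le b$ and $\sum_k\mathbb EX_k^2\preceq V$. Then, for $s\ge\|V\|^{1/2}+b/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_kX_k\Big)\ge s\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+bs/3}\Big).$$

Take $X_k$ to be the increments of $-\Delta$ over $n$ equal subintervals of $[0,t]$. We may use $b=1/n$, and $\sum_k\mathbb EX_k^2=(t/B)\int\ell zz^\top$.

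Let $V$ be $B^{-1}\int\ell zz^\top$ with one largest eigenvalue raised to $\varepsilon$. By (13), $\|V\|=\varepsilon$ and $\operatorname{tr}V/\|V\|\le1+\sigma^2/\varepsilon\le2\mu$. Take $s=1/2$, let $n\to\infty$, and use (3):

$$\mathbb P(\mathcal E)\le8\mu\,e^{-1/(8\varepsilon)}\le8\mu\cdot16\varepsilon\cdot(2\kappa\mu)^{-8}\le\varepsilon\kappa^{-8}.$$

The Harris–FKG inequality states that square-integrable increasing functionals of a Poisson process are nonnegatively correlated (Last & Penrose, 2017, Theorem 20.4). Both $\omega$ and $-\mathbf 1_{\mathcal E}$ are nondecreasing under the addition of samples. Therefore

$$\tilde{\mathbb P}(\mathcal E)\le\mathbb P(\mathcal E)\le\varepsilon\kappa^{-8}.$$

Since $\bar R\le\kappa$, this proves $\tilde{\mathbb E}\bar R^4\le17$.

*Step 2: moments of $\Delta$.* From $\tau\le\bar R\ell/B$ and (13),

$$\int zz^\top\big((1+\tau)^2-1\big)\preceq3\varepsilon\bar R^2I,\qquad \frac1B\int\ell zz^\top(1+\tau)^2\preceq4\varepsilon\bar R^2I.\tag{16}$$

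Lemma B.1, with $S$ the whole space, gives $\|\tilde{\mathbb E}\Delta\|+\|\tilde{\mathbb E}\Delta^2\|\le C\varepsilon$.

*Step 3: passing to $U$.* For an eigenvalue $a$ of $A$, the corresponding eigenvalues of $U^2$ and $U+\Delta$ are $(a-1)^2/a^2$ and $(a-1)^2/a$. Separating the cases $a\ge1/2$ and $a<1/2$ gives

$$U^2\preceq4\Delta^2+\kappa^2\mathbf 1_{\mathcal E}I,\qquad 0\preceq U+\Delta\preceq2\Delta^2+\kappa\mathbf 1_{\mathcal E}I.$$

Thus $\|\tilde{\mathbb E}U^2\|+\|\tilde{\mathbb E}(U+\Delta)\|\le C\varepsilon$. Together with Step 2, this proves (14).

*Step 4: signed factors.* Integrating the bound on $f'$ gives $|f(sm)-f(m)|\le\frac32(s^2-1)\omega(m)$ for $s\ge1$. By (12) and (16), $\|\mathbb E[f(M)\Delta]\|\le C\varepsilon\,\mathbb E\omega$. Moreover, $\pm f(M)(U+\Delta)\preceq\omega\,(U+\Delta)$. Step 3 now yields (15). ∎

## C PROOF OF THEOREM 5.2: THE BIAS BOUND

Let $\tilde{\mathbb E}$ be the expectation reweighted by $w_1^2$, and drop the worker index. By symmetry, $Y=N\mathbb Ew_1^2$. Substituting $R=I+U$ into (2) gives

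$$G^{-1/2}\Big(\frac BY\mathrm{Bias}(\hat p_{\mathrm{PDA},N})-c\Big)=\int r\,\tilde{\mathbb E}\Big[\frac{w\tau}{1+w\tau}(z^\top Rz)Rz-(z^\top Uz)z-\ell Uz-(z^\top Uz)Uz\Big].\tag{17}$$

Take the inner product with a unit vector $u$. We bound the four terms in order.

By Cauchy–Schwarz and (13), the first is at most

$$\frac1B\tilde{\mathbb E}\Big[\bar R^2\int\ell^2|r||z^\top Ru|\Big]\le\frac\rho B\,\tilde{\mathbb E}\Big[\bar R^2\Big(\int\ell^2(z^\top Ru)^2\Big)^{1/2}\Big]\le\varepsilon\rho\,\tilde{\mathbb E}\bar R^3.$$

For every vector $v$, we have $\int\ell|r||z^\top v|\le\rho\|v\|$. The second and third terms are therefore each at most $\rho\|\tilde{\mathbb E}U\|$.

For the fourth, note that $\tilde{\mathbb E}(z^\top Uz)^2\le\ell^2\|\tilde{\mathbb E}U^2\|$. Two applications of Cauchy–Schwarz bound this term by

$$\|\tilde{\mathbb E}U^2\|^{1/2}\,\rho\,\Big(\tilde{\mathbb E}\int(z^\top Uu)^2\Big)^{1/2}\le\rho\,\|\tilde{\mathbb E}U^2\|.$$

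By Lemma B.2, the total is at most $C\varepsilon\rho$. This proves (4). ∎

## D PROOF OF THEOREM 5.2: COMPARISON WITH THE RANDOM ENERGY MODEL

### D.1 Interpolation in time

Let $\mathbf M(t)=(M_1(t),\dots,M_N(t))$, so that $\mathbf M(0)=\mathbf 1$. Between arrivals,

$$\dot M_i=-M_i\operatorname{tr}(R_i\Sigma)=-BM_i\int\tau_i.$$

An arrival $x$ at worker $i$ multiplies $M_i$ by $1+\tau_i(x)$. Denote the resulting vector by $\mathbf M^{i,x}$.

Let $v(t,m)$ be $C^1$, with $\partial_tv$ and all $m_i\partial_iv$ bounded. We follow $v(t,\mathbf M(t))$ along a path and evaluate the expected sum of its jumps by the Mecke formula. Each jump is bounded by a multiple of $\ell(x)$, so all terms are integrable. It follows that $\mathbb Ev(t,\mathbf M(t))$ is absolutely continuous, with

$$\frac d{dt}\mathbb Ev(t,\mathbf M)=\mathbb E\Big[\partial_tv+B\sum_i\int\big(v(t,\mathbf M^{i,x})-v-\tau_iM_i\partial_iv\big)\nu(dx)\Big]\tag{18}$$

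for almost every $t$.

Put $L_i(s)=\exp(\sigma\sqrt s\,\xi_i-\sigma^2s/2)$, with the $\xi_i$ independent of the samples. Products of vectors below are coordinatewise.

**Lemma D.1 (Comparison).** *Let Assumption 5.1 hold. Let $\psi$ be smooth on $(0,\infty)^N$, with each $m_i\partial_i\psi$ bounded. Suppose $|m_i^k\partial_i^k\psi|\le\omega_i$ for $k=2,3$, where $\omega_i$ is bounded, continuous, and admissible as a function of $m_i$. Put*

$$v(t,m)=\mathbb E\psi(mL(1-t)),\qquad \bar\omega_i(t,m)=\mathbb E\omega_i(mL(1-t)).$$

*Then, for almost every $t$,*

$$\Big|\frac d{dt}\mathbb Ev(t,\mathbf M(t))\Big|\le C\varepsilon\sigma^2\sum_i\mathbb E\bar\omega_i(t,\mathbf M(t)).$$

*Proof.* Let $f_i=m_i^2\partial_i^2v$. The backward equation for independent geometric Brownian motions is $\partial_tv=-\frac{\sigma^2}2\sum_if_i$.

The operators $m_i^k\partial_i^k$ commute with coordinatewise scaling. Hence

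$$|f_i|\le\bar\omega_i,\qquad |m_i^3\partial_i^3v|\le\bar\omega_i,\qquad |m_i\partial_if_i|\le3\bar\omega_i.$$

Averaging preserves admissibility, so $\bar\omega_i$ is admissible in $m_i$.

For $s\ge0$, the third derivative of $s\mapsto v(t,\dots,(1+s)m_i,\dots)$ is therefore bounded in absolute value by $(1+s)^{-3}(1+s)^2\bar\omega_i(t,m)\le\bar\omega_i(t,m)$. Taylor's formula in (18) gives

$$\Big|\frac d{dt}\mathbb Ev\Big|\le\frac12\sum_i\Big|\mathbb E\Big[f_i\Big(B\int\tau_i^2-\sigma^2\Big)\Big]\Big|+\frac16\sum_i\mathbb E\Big[\bar\omega_i\,B\int\tau_i^3\Big].\tag{19}$$

By the definition of $\tau_i$ and by (13),

$$B\int\tau_i^2-\sigma^2=\frac1B\int\big(2\ell\,z^\top U_iz+(z^\top U_iz)^2\big),\qquad B\int\tau_i^3\le\bar R_i^3\varepsilon\sigma^2.$$

The contribution of worker $i$ to (19) is thus at most

$$\sigma^2\Big(\|\mathbb E[f_iU_i]\|+\|\mathbb E[\bar\omega_iU_i^2]\|+\varepsilon\,\mathbb E[\bar\omega_i\bar R_i^3]\Big).$$

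Lemma B.2, applied conditionally on the other workers, bounds this by $C\varepsilon\sigma^2\mathbb E\bar\omega_i$. ∎

### D.2 Proof of (5)

Let $Z=\sum_jm_j$, $w_i=m_i/Z$ and $\phi(m)=\sum_jw_j^2$. Differentiation gives

$$\partial_i^2\phi=\frac{2-8w_i+6\phi}{Z^2},\qquad \partial_i^3\phi=\frac{-12+36w_i-24\phi}{Z^3}.\tag{20}$$

Lemma D.1 applies with $\psi=\phi$ and $\omega_i=36w_i^2$. With this choice, $\sum_i\bar\omega_i=36v$. Therefore

$$\Big|\frac d{dt}\log\mathbb Ev(t,\mathbf M(t))\Big|\le C\varepsilon\sigma^2.$$

The expectation equals $Q_N(\sigma)$ at $t=0$ and $Y$ at $t=1$. Integrating proves (5). ∎

### D.3 Proof of (6)

We estimate the derivative at $\beta=1$ of the convex function $\Psi(\beta)=\mathbb E\log\sum_iM_i^\beta$ in two ways.

*Step 1: comparison with the Gaussian free energy.* Let $\Gamma(s)=\mathbb E\log\sum_ie^{s\xi_i}$. Gaussian integration by parts gives

$$\Gamma'(s)=s\,(1-Q_N(s)).\tag{21}$$

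The function $Q_N$ is nondecreasing on $[0,\infty)$. Indeed, $k(s)=\log\sum_ie^{s\xi_i}$ is convex, so $k(2s)-2k(s)$ is nondecreasing.

For $0<\beta\le2$, let $\psi=\log\sum_jm_j^\beta$ and $\pi_i=m_i^\beta/\sum_jm_j^\beta$. Then $m_i\partial_i\psi=\beta\pi_i$ and $m_i\partial_i\pi_i=\beta\pi_i(1-\pi_i)$. Lemma D.1 thus applies with $\omega_i=24\pi_i$. Since $\sum_i\pi_i=1$, it gives

$$|\Psi(\beta)-\Psi_0(\beta)|\le C\varepsilon\sigma^2,\qquad \Psi_0(\beta):=\Gamma(\beta\sigma)-\beta\sigma^2/2.$$

Put $\delta=\sqrt\varepsilon$. By (21) and the monotonicity of $Q_N$,

$$\Psi_0'\le\sigma^2\big(\tfrac12-Q_N(\sigma)+\delta\big)\ \text{ on }[1,1+\delta],\qquad \Psi_0'\ge\sigma^2\big(\tfrac12-Q_N(\sigma)-\delta\big)\ \text{ on }[1-\delta,1].$$

By convexity, $\Psi'(1)$ lies between the difference quotients of $\Psi$ over these two intervals. Hence

$$\big|\Psi'(1)-\sigma^2\big(\tfrac12-Q_N(\sigma)\big)\big|\le\sigma^2(\delta+C\varepsilon/\delta)\le C\sqrt\varepsilon\,\sigma^2.\tag{22}$$

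*Step 2: direct evaluation.* The variables $\log M_i$ are integrable, so $\Psi'(1)=\sum_i\mathbb E[w_i\log M_i]$.

Fix a worker. For $s\in[0,1]$, put $R_{(s)}=(I+s\Delta)^{-1}$ and $\tau_{(s)}=z^\top R_{(s)}z/B$. Then $\log M=\int_0^1\operatorname{tr}(R_{(s)}\Delta)\,ds$. Formula (12) and the Sherman–Morrison formula give

$$\mathbb E[w\operatorname{tr}(R_{(s)}\Delta)]=B\int\mathbb E\Big[w\,\tau_{(s)}\Big(\frac{1+\tau}{(1+w\tau)(1+s\tau_{(s)})}-1\Big)\Big].\tag{23}$$

Each eigenvalue of $R_{(s)}$ lies between $1$ and the corresponding eigenvalue of $R$. Thus $\tau$ and $\tau_{(s)}$ are both at most $\bar\tau:=\bar R\ell/B$. Both also lie within $\|z\|\|Uz\|/B$ of $\ell/B$.

The inner parenthesis in (23) equals $(a-b)/(1+b)$, where $a=(1-w)\tau/(1+w\tau)$ and $b=s\tau_{(s)}$. Since $a,b\in[0,\bar\tau]$, it differs from $(1-w)\tau-s\tau_{(s)}$ by at most $2\bar\tau^2$. Replacing $\tau$ and $\tau_{(s)}$ by $\ell/B$ now gives

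$$\big|\mathbb E[w\operatorname{tr}(R_{(s)}\Delta)]-\sigma^2\mathbb E[w(1-w-s)]\big|\le\int\mathbb E\big[w\big(2B\bar\tau^3+4\bar\tau\|z\|\|Uz\|\big)\big].$$

Under reweighting by $w$, Lemma B.2 gives $\tilde{\mathbb E}\bar R^3\le C$ and $\tilde{\mathbb E}[\bar R\|Uz\|]\le C\sqrt\varepsilon\|z\|$. By (13), the right side is at most $C\sqrt\varepsilon\,\sigma^2\mathbb Ew$. Integrating over $s$ and summing over workers yields

$$\big|\Psi'(1)-\sigma^2(\tfrac12-Y)\big|\le C\sqrt\varepsilon\,\sigma^2.$$

Together with (22), this proves (6). ∎

## E PROOFS OF COROLLARIES 5.3 AND 5.4

### E.1 The Gaussian participation ratio

We use two known results. The first is the REM free energy (Derrida, 1981; Bovier, 2006, Chapter 9). If $N\to\infty$ and $s/\sqrt{2\log N}\to b\in[0,\infty)$, then

$$\frac{\Gamma(s)}{\log N}\to\begin{cases}1+b^2,&b\le1,\\2b,&b\ge1.\end{cases}\tag{24}$$

The second is a lower-tail bound for independent nonnegative variables (Maurer, 2003):

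$$\mathbb P\Big(\sum_jX_j\le\sum_j\mathbb EX_j-s\Big)\le\exp\Big(-\frac{s^2}{2\sum_j\mathbb EX_j^2}\Big)\qquad(s>0).\tag{25}$$

**Lemma E.1.** *(i) If $N\ge2$ and $\sigma\le1$, then $\sigma^2/C\le NQ_N(\sigma)-1\le C\sigma^2$.*

*(ii) If $\sigma\to\infty$ and $(\log N)/\sigma^2\to\alpha$, then $Q_N(\sigma)$ satisfies the asymptotics in (9).*

*Proof.* Write $L_i=L_i(1)$ and $Z=\sum_iL_i$.

(i) By symmetry,

$$NQ_N(\sigma)-1=\binom N2\mathbb E\frac{(L_1-L_2)^2}{Z^2}.$$

By Cauchy–Schwarz, this expectation lies between $(\mathbb E|L_1-L_2|)^2/\mathbb EZ^2$ and $(\mathbb E(L_1-L_2)^4\,\mathbb EZ^{-4})^{1/2}$. For $\sigma\le1$, we have $\mathbb E|L_1-L_2|\ge\sigma/C$ and $\mathbb E(L_1-L_2)^4\le C\sigma^4$. Jensen's inequality gives $\mathbb E(Z/N)^k\le\mathbb EL_1^k\le C$ for $k=2$ and $k=-4$. This proves (i).

(ii) *Case $\alpha=0$.* By (21), $1-Q_N(\sigma)\le\mathbb E\max_i\xi_i/\sigma\le\sqrt{2\log N}/\sigma\to0$.

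*Case $0<\alpha\le1/2$.* By (24), the convex functions $\beta\mapsto\Gamma(\beta\sigma)/\sigma^2$ converge pointwise. The limit is $\alpha+\beta^2/2$ for $\beta\le\sqrt{2\alpha}$ and $\beta\sqrt{2\alpha}$ for larger $\beta$. It is differentiable at $1$ with slope $\sqrt{2\alpha}$. The derivatives at $1$ therefore converge, and (21) gives $1-Q_N(\sigma)\to\sqrt{2\alpha}$.

*Case $\alpha>1/2$.* Choose $\delta\in(0,1)$ with $(1-\delta)\alpha>1/2$, and put $T=N^{1-\delta}$. Then

$$1\ge\mathbb E\min(L_1,T)\ge\mathbb P(\sigma\xi_1+\sigma^2/2\le\log T)\to1,\qquad \mathbb E\min(L_1,T)^2\le T.$$

Fix $\zeta\in(0,1)$ and apply (25) to the truncated variables. Eventually,

$$\mathbb P\big(Z-L_1\le(1-\zeta)N\big)\le e^{-\zeta^2N^\delta/8}=o(N^{-2}).$$

Let $W=\mathbb E[L_1^2/(1+L_1/N)^2]$. Since $NQ_N(\sigma)=N^2\mathbb E[L_1^2/Z^2]$, conditional Jensen and the last bound give

$$W\le NQ_N(\sigma)\le(1-\zeta)^{-2}W+o(1).$$

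As $NQ_N(\sigma)\ge1$ and $\zeta$ is arbitrary, $NQ_N(\sigma)=(1+o(1))W$. A Gaussian change of measure gives

$$W=e^{\sigma^2}\,\mathbb E\big(1+e^{\sigma(\xi_1+a)}\big)^{-2},\qquad a=\frac{3\sigma}2-\frac{\log N}\sigma.$$

If $\alpha>3/2$, the last expectation tends to one.

If $1/2<\alpha\le3/2$, it is at least $\frac14\mathbb P(\xi_1\le-a)$. For $0\le a\le2\sigma$ it is at most $e^{-a^2/2}$, because $(1+e^{\sigma x})^{-2}\le e^{-ax}$ for all real $x$. For $a<0$ it is at most one. Hence

$$\sigma^{-2}\log Q_N(\sigma)\to1-\alpha-\tfrac12(\tfrac32-\alpha)^2=-\tfrac12(\alpha-\tfrac12)^2.\qquad∎$$

### E.2 Proof of Corollary 5.3

By (5) and Lemma E.1(i), $0\le NY-1\le C\sigma^2$. The same two results give $NY-1\ge\sigma^2/C$ when $N\ge2$ and $\varepsilon$ is small enough.

Applying (4) to one worker of intensity $NB$ gives

$$\Big\|\mathrm{Bias}(\hat p_{\mathrm{pool}})-\frac c{NB}\Big\|_*\le\frac{C\mu\rho}{(NB)^2}.\tag{26}$$

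Combining this with (4) proves (8). The bound (7) follows from (4) and (8), using $\sigma^2\le\mu^2/B$, $\|c\|_*\le\rho$ and $\mu\ge1$. ∎

### E.3 Proof of Corollary 5.4

The bound (26) does not require $\sigma\le1$. By (4), (26) and regularity, the biases of one worker, of PDA and of pooling are $c/B$, $Yc/B$ and $c/(NB)$, each up to a relative error $o(1)$ in norm. This proves the first display.

Part (b) follows from (5). Part (c) follows from Lemma E.1(ii), using (6) for $\alpha\le1/2$ and (5) for $\alpha>1/2$.

The matching property in (a) is equivalent to $NY\to1$. If $\sigma\to0$, this follows from (5) and Lemma E.1(i). Otherwise, pass to a subsequence on which $\sigma\to\sigma_0\in(0,\infty]$.

If $\sigma_0<\infty$, then (5), Lemma E.1(i) and the monotonicity of $Q_N$ give $\liminf NY>1$. If $\sigma_0=\infty$, we may also assume $(\log N)/\sigma^2\to\alpha$. There are three cases:

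- For $\alpha=0$, part (c) gives $\liminf NY\ge2$.
- For $0<\alpha<1/2$, part (c) gives $NY\to\infty$.
- For $\alpha\ge1/2$, we have $NY\ge e^{-C\varepsilon\sigma^2}NQ_N(\sigma/2)=e^{\sigma^2/4+o(\sigma^2)}$, by Lemma E.1(ii) with $4\alpha>3/2$.

In each case $NY$ does not tend to one. ∎

## F PROOF OF PROPOSITION 5.5

*The weights.* By (20), $|\partial_i^2\phi|\le8/Z^2$, and $Z$ increases when $m_i$ does. Applying (18) to $v=\phi$ gives

$$\frac d{dt}\mathbb E\phi(\mathbf M)\le4\sum_i\mathbb E\Big[w_i^2B\int\tau_i^2\Big]\le4\kappa^2\sigma^2\,\mathbb E\phi(\mathbf M).$$

Since $\phi(\mathbf 1)=1/N$ and $\kappa\sigma\le1$,

$$1\le NY\le e^{4\kappa^2\sigma^2}\le1+C\kappa^2\sigma^2.\tag{27}$$

*The inverse.* Reweight by $w_1^2$, and let $S=\{\kappa\ell\le B\}$. On $S$ we have $\tau\le\kappa\ell/B\le1$. Hence $\|J_S\|\le3\kappa\sigma^2$ and $\|H_S\|\le4\sigma^2$.

Put $\Delta'=\Delta_S-\int_{S^c}zz^\top$. The subtracted matrix has norm at most $\int_{S^c}\ell\le\kappa\sigma^2$. Lemma B.1 gives

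$$\|\tilde{\mathbb E}\Delta'\|\le4\kappa\sigma^2,\qquad \|\tilde{\mathbb E}\Delta'^2\|\le C\sigma^2.$$

Since $I+\Delta'\succeq\kappa^{-1}I$, the matrix $U'=(I+\Delta')^{-1}-I$ satisfies

$$U'^2\preceq\kappa^2\Delta'^2,\qquad 0\preceq U'+\Delta'\preceq\kappa\Delta'^2.$$

Both $U$ and $U'$ have norm at most $\kappa$. They coincide unless the batch contains a point of $S^c$. By the Mecke formula, that event has reweighted probability at most

$$B\int_{S^c}(1+\kappa\ell/B)^2\le4\kappa^2\sigma^2.$$

It follows that $\|\tilde{\mathbb E}U\|+\|\tilde{\mathbb E}U^2\|\le C\kappa^4\sigma^2$.

*The bias.* For each $x$, the expectation in (17) has norm at most

$$\ell^{3/2}\big(\kappa^2\min\{1,\kappa\ell/B\}+2\|\tilde{\mathbb E}U\|+\|\tilde{\mathbb E}U^2\|\big).$$

Combining this with (27) and $\|c\|_*\le\int\ell^{3/2}|r|$ proves (10). The $o(1/(NB))$ claim follows by dominated convergence. The $\mathcal O(1/(NB^2))$ claim follows from $\min\{1,\ell/B\}\le\ell/B$.

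*The converse.* Take $d=2$ and $\lambda=1$. With probability $1/2$, let $(h,y)=\pm(e_1,1)$ with a fair sign. Otherwise let $(h,y)=(\chi e_2,0)$. Here $\chi$ is symmetric, $\mathbb E|\chi|^q<\infty$ for $0<q<4$, and $\mathbb E\chi^4=\infty$.

Then $p=e_1/3$. The residual vanishes on samples of the second type, so $c$ is finite. On samples of the first type, $hr=\frac23e_1$ and $\tau=2R_{11}/(3B)$, where matrix entries refer to worker 1.

The matrices $A_i$ are diagonal with independent diagonal entries of mean one, so $\mathbb EM_i=1$. By (2), the first coordinate of $-N\,\mathrm{Bias}(\hat p_{\mathrm{PDA},N})$ equals a positive constant, independent of $N$, times

$$\mathbb E\,\frac{(Nw_1)^2R_{11}^2}{1+w_1\tau}.$$

By the strong law, $Nw_1\to M_1=A_{11}A_{22}$ almost surely. The integrand therefore converges to $A_{22}^2$, which has infinite mean. Fatou's lemma completes the proof. ∎

## G PROOF OF THEOREM 6.1

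In this instance $A_i=(\hat F_i+I)/2$ and $\hat g_i=\hat F_ie_1$. Therefore

$$e_1^\top(\hat p_i-p)=\tfrac12\big(1-(R_i)_{11}\big).$$

Let $b_i\in\mathbb R^{d-1}$ be the first column of $A_i$ with its diagonal entry removed. The Schur complement formula gives

$$\frac1{(R_i)_{11}}\le\frac{1+K_i/B}2-\frac{\|b_i\|^2}{\|A_i\|}.$$

Since $1-x\le1/x-1$ for $x>0$, every convex combination satisfies

$$e_1^\top\Big(\sum_iq_i\hat p_i-p\Big)\le\max_i\frac{K_i-B}{4B}-\min_i\frac{\|b_i\|^2}{2\|A_i\|}.\tag{28}$$

*The maximum.* For $0<s<3$,

$$\log\mathbb Ee^{s(K_i-B)}=B(e^s-1-s)\le\frac{Bs^2}{2(1-s/3)}.$$

The maximal inequality for such variables (Boucheron et al., 2013, Corollary 2.6) gives $\mathbb E\max_i(K_i-B)\le\sqrt{2B\log N}+\frac13\log N$. Here $\sigma=\varepsilon\sqrt B$ and $\varepsilon\to0$. The first term of (28) thus has mean at most $(\sqrt{2\alpha}+o(1))\varepsilon/4$.

*The minimum.* Fix $\zeta\in(0,1)$. For each worker we use three bounds.

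1. We have $|K_i-B|\le\zeta B$, except with probability at most $2e^{-\zeta^2B/3}$.
2. Given $K_i\ge1$, the variable $4B^2\|b_i\|^2$ is a sum of $d-1$ independent squares of Rademacher sums. Each square has mean $K_i$ and second moment at most $3K_i^2$. By (25), the sum is at least $(1-\zeta)(d-1)K_i$, except with probability at most $e^{-\zeta^2(d-1)/6}$.
3. Given $K_i$, the $K_i\times d$ score matrix has independent Rademacher entries. Its norm is at most $\sqrt{K_i}+C\sqrt d$, except with probability at most $2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1).

Since $\log N=\mathcal O(\sigma^2)=\mathcal O(\varepsilon d)=o(d)$, all three bounds hold for all workers with probability tending to one. On that event, for large $d$,

$$\|A_i\|\le1+\zeta,\qquad \|b_i\|^2\ge(1-\zeta)^2\frac{d-1}{4B}\qquad\text{for every }i.$$

The minimum in (28) is nonnegative, $\zeta$ is arbitrary, and $d/(4B)=\varepsilon/2$. The minimum therefore has mean at least $(1-o(1))\varepsilon/4$.

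Taking expectations in (28) gives

$$e_1^\top\Big(\mathbb E\sum_iq_i\hat p_i-p\Big)\le-\big(1-\sqrt{2\alpha}-o(1)\big)\frac\varepsilon4.$$

Finally, $\|v\|_*\ge\sqrt2\,|e_1^\top v|$ for every $v$, and $\|c\|_*/B=\sqrt2\,\varepsilon/4$. ∎
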